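\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Gset}{\mathcal{G}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\alg}{\textsc{Auditron}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Graph-Independent Rate for\\ Online Multiclass Classification with Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

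\begin{document}
\maketitle

\begin{abstract}
We consider online linear classification with $K$ classes when a directed graph decides what each prediction reveals. For regular surrogate losses, van der Hoeven, Fusco and Cesa-Bianchi proved a surrogate regret bound of $O(K^2B^2+B\sqrt{\rho KT})$, where $B$ is the size of the comparator class, $T$ is the horizon, and $\rho$ is the domination number. We show that the factor $\sqrt{\rho K}$ can be deleted. Our algorithm, \alg, has surrogate regret $O(K^2B^2+B\sqrt T)$ on every graph. If all self-loops are present, its regret is $O(K\rho^*B^2)$, where $\rho^*\le\rho$ is the fractional domination number. \alg{} is not computationally efficient, but a light version that solves one convex program per round has regret $O(B\sqrt{\rho^*T})$. All three bounds have high-probability counterparts. We also prove a lower bound for each individual graph. For the worst-case regular loss, it always matches our upper bounds within a factor $O(\sqrt{\ln K})$. It matches them within a universal constant for graphs with all self-loops, and for all other graphs outside an intermediate range of horizons.
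\end{abstract}

\section{Introduction}

A classifier that works online often learns only part of the truth about each example. In round $t$ it receives $x_t\in\reals^d$, predicts a label $y_t'\in[K]$, and makes a mistake if $y_t'$ differs from the hidden label $y_t$. In the model of \citet{hfc}, a known directed graph $\Gset$ on $[K]$ describes what happens next: for each out-neighbour $y$ of $y_t'$, the learner is told whether $y=y_t$. Full information, bandit feedback, spam filtering and label efficient prediction are special cases. Performance against a linear predictor $U$ is measured by the surrogate regret
\[
\regret_T=\sumT\id[y_t'\ne y_t]-\sumT\ell_t(U),
\]
where $\ell_t$ is a convex surrogate loss for the example $(x_t,y_t)$.

The main theorem of \citet{hfc} says that, for every regular surrogate loss, their algorithm \textsc{Gappletron} satisfies
\begin{equation}\label{eq:old}
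\E[\regret_T]=O\big(K^2B^2+B\sqrt{\rho KT}\big).
\end{equation}
Here $\rho$ is the domination number of $\Gset$, $B$ bounds the norm of $U$, and the smoothness constant of the loss is suppressed. Both factors multiplying $T$ have a natural explanation. The algorithm learns only when it sees $y_t$, which takes about $\rho$ exploratory rounds, and it pays for the variance of its updates out of a gap of relative size $1/K$ between the surrogate loss and the zero-one loss. The accompanying $\Omega(\sqrt T)$ lower bound concerns one graph with two labels and constant $B$, so it does not tell whether either factor is needed. To our knowledge, \eqref{eq:old} is still the best bound for general graphs.

We show that neither factor is needed. Our main result is an algorithm, \alg, which for every graph and every regular loss satisfies
\begin{equation}\label{eq:new}
\E[\regret_T]=O\big(K^2B^2+B\sqrt{T}\big).
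\end{equation}
Two ideas are involved. The first is that a proximal update needs the $1/K$ gap only when the current predictor is uncertain, and on those rounds exploration at a constant rate is free. This alone gives a light algorithm with regret $O(B\sqrt{\rho^*T})$, where $\rho^*\le\rho$ is the fractional domination number. \textsc{Gappletron} is known to reach $B\sqrt{\rho T}$ only on separable data. The second idea is that checking a label is cheaper than finding one, because a single in-neighbour of the predicted label tells whether that label is right. \alg{} uses these one-bit checks to decide when a search for the true label is worth its cost. This answers the question of \citet[Section~3]{hfc} whether knowing that a label is wrong can improve their bounds. The checks are processed by a committee of predictors that can become exponentially large, so \eqref{eq:new} is an information-theoretic result.

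We complement these results with a lower bound for each graph; see Table~\ref{tab}. Call a label \emph{blind} if it has no self-loop. For long horizons, all graphs with a blind label have the same minimax surrogate regret $\Theta(B\sqrt T)$, with constants that depend on neither the graph nor $K$. On the remaining graphs the regret stops growing, at the level $\Theta(K\rho^*B^2)$.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Graph & Horizon & $T$-dependent term of \eqref{eq:old} & This work\\
\midrule
Some blind label & $T\ge K^4B^2$ & $B\sqrt{\rho KT}$ & $\Theta(B\sqrt T)$\\
No blind label & $T\ge K^2\rho^*B^2$ & $B\sqrt{\rho KT}$ & $\Theta(K\rho^*B^2)$\\
Any & $\rho^*B^2\le T\le K^2\rho^*B^2$ & $B\sqrt{\rho KT}$ & $\Theta(B\sqrt{\rho^*T})$\\
\bottomrule
\end{tabular}
\caption{Minimax surrogate regret for the worst-case regular loss (Corollary~\ref{cor:minimax}). Each row holds for every graph of the stated type, with universal constants. The light algorithm attains the last row. For the complete graph, the value $\Theta(KB^2)$ was already known \citep{gaptron,hfc}.}
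\label{tab}
\end{table}

\paragraph{Additional related work.}
The surrogate gap technique is due to \citet{gaptron}. Under full information it was extended to structured prediction by \citet{sakaue24} and to moving comparators by \citet{sakaue25}. For bandit feedback, introduced by \citet{kakade}, the bound \eqref{eq:old} grows like $K\sqrt T$. \citet{shibukawa} reduced this to $\sqrt{KT}$ for the base-$2$ logistic loss, and \citet{gaptron} has a horizon-free bound for that loss which is exponential in $B$. Our results give $O(\min\{B\sqrt{KT},K^2B^2\})$ in this special case, for that loss and for all regular ones. Horizon-free bounds for separable bandit problems appear in \citet{dh} and \citet{bey19}. The $\sqrt T$ cost of a blind label goes back to the apple tasting problem \citep{helmbold,raman}.

Several of our tools come from earlier work. Weighted copies of an online learner that branch on an unseen label were used for realizable problems by \citet{auerlong}; see also \citet{dh} and \citet{filmus}. Our committee has to cope with arbitrary labels, and it predicts no label itself: it only switches exploration on and off. Proximal, or implicit, updates were studied by \citet{kulis}, and their stability under large importance weights by \citet{karam}. Fractional domination and its dual packing program were brought to feedback graphs by \citet{chen}, refining \citet{alon}. We use the version that covers all vertices, as in \citet{tsuchiya}.

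\paragraph{Notation.}
Throughout, $K\ge2$, $\be_i$ is a standard basis vector, and $\out(a)$ is the out-neighbourhood of $a$. We keep three conventions of \citet{hfc}. The adversary is oblivious. Every label has an in-neighbour. No label has exactly $K-1$ out-neighbours, since the last edge could then be added without changing the learner's information. We set $\chi=1$ if $\Gset$ has a blind label and $\chi=0$ otherwise. For each label $b$ we fix an in-neighbour $\sigma(b)$, with $\sigma(b)=b$ unless $b$ is blind. Expectation conditional on the first $t-1$ rounds is written $\E_t$. All constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

The fractional domination number $\rho^*$ is the least total mass of a nonnegative weighting of $[K]$ in which the in-neighbours of each label have mass at least $1$. Thus $1\le\rho^*\le\rho\le K$. Normalizing optimal solutions of this linear program and of its dual gives probability distributions $\pi$ and $\mu$ on $[K]$ such that
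\begin{equation}\label{eq:lp}
\pi\big(\{a:y\in\out(a)\}\big)\ge\frac1{\rho^*}\quad\text{for all }y,
\qquad
\mu\big(\out(a)\big)\le\frac1{\rho^*}\quad\text{for all }a.
\end{equation}

Predictors are matrices with rows $W^1,\dots,W^K$. They lie in a compact convex set $\Wset\subset\reals^{K\times d}$, equipped with a norm $\|\cdot\|$ whose dual is $\|\cdot\|_*$. Like \textsc{Gappletron}, we use an online optimization algorithm $\Aset$ as a black box. We assume that $\Aset$ is deterministic and that, on every finite sequence of vectors $g_1,\dots,g_n$, its iterates $V_i\in\Wset$ satisfy
\begin{equation}\label{eq:oco}
\sum_{i=1}^n\inner{g_i}{V_i-U}\le B\Big(\sum_{i=1}^n\|g_i\|_*^2\Big)^{1/2}\qquad\text{for all }U\in\Wset.
\end{equation}
On a set of Euclidean diameter $D$, projected gradient descent with adaptive step sizes satisfies \eqref{eq:oco} with $B=\sqrt2D$ \citep[Theorem~4.14]{orabona}. The case $n=1$ of \eqref{eq:oco} shows that $\Wset$ has diameter at most $2B$.

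\paragraph{Regular surrogate losses.}
Let $\ell(W,x,y)\ge0$ be convex and continuous in $W$, and let $y^\star$ maximize $\inner{W^k}{x}$ over $k$. Following \citet{hfc}, we call $\ell$ \emph{regular} with constant $L$ if $\|\nabla\ell(W,x,y)\|_*^2\le2L\,\ell(W,x,y)$ for every label $y$, and
\[
\ell(W,x,y^\star)\le1\le\frac{K-1}K\ell(W,x,y)+\frac1K\ell(W,x,y^\star)\qquad\text{for all }y\ne y^\star.
\]
The left inequality is implicit in their work, where $\ell(W,x,y^\star)$ serves as a probability. Write $\ell_{t,y}=\ell(\cdot,x_t,y)$ and $\ell_t=\ell_{t,y_t}$. Put
\[
N=LB^2,
\]
and assume $N\ge1$. For the upper bounds we multiply the norm by $\sqrt L$, so that \eqref{eq:oco} holds with $\sqrt N$ in place of $B$. Apart from convexity and nonnegativity, we then use only two properties of the loss. For all $V,W\in\Wset$ and all distinct labels $b,y$,
\begin{align}
&\ell_{t,b}(W)<1\quad\Longrightarrow\quad\ell_{t,y}(W)\ge1+\frac{1-\ell_{t,b}(W)}K,\label{eq:gap}\\
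&\Big|\sqrt{\ell_{t,y}(V)}-\sqrt{\ell_{t,y}(W)}\Big|\le\|V-W\|.\label{eq:lip}
\end{align}
Regularity gives $\ell_{t,y}\ge1+(1-\ell_{t,y^\star})/(K-1)\ge1$ for $y\ne y^\star$, which implies \eqref{eq:gap}. For \eqref{eq:lip}, integrate the gradient of $\sqrt{\ell_{t,y}+\varepsilon}$, which has dual norm at most $1$, along the segment from $V$ to $W$, and let $\varepsilon\to0$. The smooth hinge loss is regular. The base-$2$ logistic loss is covered as well, because it is smooth and satisfies $\ell_{t,b}+\ell_{t,y}\ge2$.\footnote{\citet{hfc} also list the base-$K$ logistic loss as regular. For $K\ge3$ it violates the definition wherever two labels have softmax probability above $1/K$, and we make no claim about it.}

\section{Auditron}\label{sec:alg}

\alg{} (Algorithm~\ref{alg}) runs a \emph{main copy} of $\Aset$, whose iterate $W_t$ proposes the label $b_t$ of smallest loss. For regular losses, $b_t$ can be taken to be the label of largest score. Further copies of $\Aset$ form a weighted \emph{committee}, which decides whether the proposal should be trusted. The \emph{light version} of \alg{} has no committee: it sets $\beta_t=0$ and treats every round that is not uncertain as disputed.

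\begin{algorithm}[h]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\Require Exploration rate $\gamma\in(0,\frac1{20}]$, probing rate $\beta\in(0,\frac12]$, boost $\Gamma\ge e$. Set $\tau=\frac1{100K}$ and $\theta=\frac1{300}$.
\State Start the main copy of $\Aset$, and a committee consisting of one more copy, of weight $1$
\For{$t=1,\dots,T$}
\State Receive $x_t$, read the iterate $W_t$ of the main copy, and pick $b_t\in\argmin_y\ell_{t,y}(W_t)$
\If{$\ell_{t,b_t}(W_t)>\frac14$} \Comment{the round is \emph{uncertain}}
\State Draw $y_t'$ from $\frac9{10}\be_{b_t}+\frac1{20}\mathrm{Unif}([K])+\frac1{20}\pi$
\Else
\State Call a committee member with iterate $V$ a \emph{dissenter} if $\ell_{t,b_t}(V)>\frac14$
\State Let $f_t$ be the dissenters' fraction of the total weight
\State Call the round \emph{disputed} if $f_t\ge\tau$, and \emph{quiet} otherwise
\State Set $\Gamma_t=\Gamma$ if $f_t\le\tau/\Gamma$, and $\Gamma_t=e$ otherwise
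\State Set $\gamma_t=\gamma\,\id[\text{the round is disputed}]$ and $\beta_t=\beta/\ln\Gamma_t$
\State With probability $\gamma_t$ draw $y_t'\sim\pi$; with probability $\beta_t$ \emph{probe}, setting $y_t'=\sigma(b_t)$; else set $y_t'=b_t$
\If{a probe shows $y_t=b_t$}
\State Each dissenter of weight $w$ creates a $b_t$-child of weight $\theta w$ and keeps weight $(1-2\theta)w$
\ElsIf{a probe shows $y_t\ne b_t$ and the round is quiet}
\State Multiply the weight of each dissenter by $\Gamma_t$
\State Each other member keeps its weight $w$ and creates a $y$-child of weight $\tau w/K$ for each $y\ne b_t$
\EndIf
\EndIf
\If{$y_t\in\out(y_t')$ and $t$ is a learning round}
\State Feed the vector $g_t/P_t$ to the main copy
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We first define the update of the main copy. It rests on the following lemma, whose part (c) is what removes the factor $\sqrt K$: once $W$ favours one label clearly, the Moreau envelope of every other label's loss is large enough to pay for a whole mistake.

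\begin{lemma}\label{lem:prox}
Fix a round $t$, a label $y$, a point $W\in\Wset$ and $s\ge4$. Let
\[
M=\min_{V\in\Wset}\big\{\ell_{t,y}(V)+s\|V-W\|^2\big\},\qquad\lambda=\min\{1,M\}.
\]
\begin{enumerate}
\item[(a)] There is a vector $g$ with $\|g\|_*^2\le4s$ such that $\lambda+\inner g{U-W}+\frac{1}{4s}\|g\|_*^2\le\ell_{t,y}(U)$ for all $U\in\Wset$.
\item[(b)] $\lambda\ge\frac s{s+1}\min\{1,\ell_{t,y}(W)\}$.
\item[(c)] If $\ell_{t,b}(W)\le\frac14$ for some $b\ne y$, then $\lambda=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ attain the minimum and let $r=\|V-W\|$. By first-order optimality, the restriction of $\ell_{t,y}$ to $\Wset$ has a subgradient $g_0$ at $V$ such that $-g_0$ is a subgradient of $s\|\cdot-W\|^2$ at $V$. The latter means that $\|g_0\|_*=2sr$ and $\inner{g_0}{W-V}=2sr^2$. Hence, for $U\in\Wset$,
\[
\ell_{t,y}(U)\ge\ell_{t,y}(V)+2sr^2+\inner{g_0}{U-W}=M+\inner{g_0}{U-W}+\frac{\|g_0\|_*^2}{4s}.
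\]
Multiply by $\alpha=1/\max\{1,M\}$ and put $g=\alpha g_0$. The inequality in (a) follows from $\ell_{t,y}\ge0$ and $\alpha^2\le\alpha\le1$. Also, $\|g\|_*^2=4s\alpha^2\cdot sr^2\le4s\alpha^2M\le4s$.

By \eqref{eq:lip} and Cauchy--Schwarz, $\ell_{t,y}(W)\le\big(\sqrt{\ell_{t,y}(V)}+r\big)^2\le(1+1/s)M$, which gives (b).

Part (c) is immediate if $\ell_{t,y}(V)\ge1$. Otherwise $\ell_{t,b}(V)\ge1$ by \eqref{eq:gap}. Then \eqref{eq:lip} gives $r\ge\frac12$, and so $M\ge sr^2\ge1$.
\end{proof}

A \emph{learning round} is an uncertain round, or a disputed round with $y_t\ne b_t$. Let $\Lset$ be the set of learning rounds, and let $p_t$ be the conditional law of $y_t'$. For $t\in\Lset$ put
\[
P_t=p_t\big(\{a:y_t\in\out(a)\}\big),\qquad s_t=\frac{4\rho^*P_t}\gamma.
\]
By \eqref{eq:lp}, $s_t\ge4$ on all learning rounds and $s_t\ge1/(5\gamma)$ on uncertain ones. We let $g_t$ and $\lambda_t$ be given by Lemma~\ref{lem:prox} with $(y,W,s)=(y_t,W_t,s_t)$. The learner can compute these quantities whenever it observes $y_t$.

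We next define the children. On a round that is not uncertain, consider the convex sets
\[
C_{t,b_t}=\Big\{U\in\Wset:\ell_{t,b_t}(U)\le\frac1{16}\Big\},\qquad
C_{t,y}=\Big\{U\in\Wset:\ell_{t,y}(U)\le1+\frac1{4K}\Big\}\quad(y\ne b_t).
\]
By \eqref{eq:lip}, the iterate of a dissenter is at distance at least $\frac14$ from $C_{t,b_t}$. For $y\ne b_t$, \eqref{eq:gap} gives $\ell_{t,b_t}\ge\frac34$ on $C_{t,y}$, so the iterate of a non-dissenter is at distance at least $\sqrt{3/4}-\frac12>\frac14$ from $C_{t,y}$. Thus, whenever a member with iterate $V$ has to create a $y$-child, the separation theorem provides a vector $g$ with
\begin{equation}\label{eq:child}
\|g\|_*=1,\qquad\inner g{V-U}\ge\tfrac14\quad\text{for all }U\in C_{t,y}.
\end{equation}
The \emph{$y$-child} is a duplicate of the member that is then fed $g$. The state of the parent does not change. If $C_{t,y}$ is empty, no child is created.

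Exploration is costly only when $b_t$ is correct, and on those rounds the dissenters tend to lose weight. Failing to explore is costly only when $b_t$ is wrong and the comparator has small loss. On those rounds a member that follows the comparator tends to gain weight, unless it needs a correction, and it needs only $O(N)$ corrections. The next lemma, proved in Appendix~\ref{app:alg}, makes this accounting precise. Let $T_\circ\le\chi T$ be the number of rounds in which $b_t$ is blind.

\begin{lemma}\label{lem:master}
Fix $U\in\Wset$. In each of the following cases there are random variables $D_i$ with $\E[e^{D_i}]\le1$ for which the stated inequality holds on every run.
\begin{enumerate}
\item[(a)] The light version of \alg{} satisfies
\[
\regret_T\le5\gamma T+2D_1+\frac{\rho^*N}\gamma(8+288D_2).
\]
\item[(b)] Let $\gamma=\theta\tau/2=1/(60000K)$, and suppose that $\Gamma=e$ or $\beta\le\gamma/\Gamma$. Then \alg{} satisfies
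\[
\regret_T\le\frac{2\beta T_\circ}{\ln\Gamma}+2D_1+\frac{\rho^*N}\gamma(8+288D_2)+\frac{64N\ln(100K^2\Gamma)+8D_3\ln\Gamma}\beta.
\]
\end{enumerate}
\end{lemma}

We have not tried to optimize the numerical constants.

\section{Bounds in Expectation}\label{sec:exp}

Our main theorem follows by tuning the parameters in Lemma~\ref{lem:master}. The calculation is in Appendix~\ref{app:tuning}.

\begin{theorem}\label{thm:exp}
Let $\Gset$ be a feedback graph, let $\ell$ be regular with constant $L$, let $\Aset$ satisfy \eqref{eq:oco}, and let $N=LB^2\ge1$. For each of the following bounds there is a choice of parameters with which it holds for all sequences of examples and all $U\in\Wset$.
\begin{enumerate}
\item[(i)] The light version of \alg{} satisfies $\E[\regret_T]=O\big(\sqrt{\rho^*NT}\big)$.
\item[(ii)] \alg{} satisfies $\E[\regret_T]=O\big(K\rho^*N+\chi\sqrt{NT\ln K}\big)$.
\item[(iii)] For any given $\varepsilon\in(0,1]$, \alg{} satisfies $\E[\regret_T]=O\big(K\rho^*N+K^{1+\varepsilon}N/\varepsilon+\sqrt{NT/\varepsilon}\big)$.
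\end{enumerate}
In particular, $\varepsilon=1$ gives
\[
\E[\regret_T]=O\big(K^2LB^2+B\sqrt{LT}\big).
\]
\end{theorem}

The difference between (ii) and (iii) is the size of the boost. Each correction of a committee member has to guess a label, which costs about $\ln K$ in log-weight. With $\Gamma=e$ this cost appears in the leading term. When $\Gamma$ is a power of $K$, each detected mistake also earns a multiple of $\ln K$, and the two logarithms cancel.

The bound of \citet{hfc} does not require $T$ to be known, and in its refined form $T$ is replaced by the number of rounds whose proposed label does not reveal everything. An analogue holds here. With restarts and without knowledge of $T$, \alg{} has expected surrogate regret $O\big(K^2N+\E\sqrt{NT_\circ}\big)$, in which only blind proposals are counted. This is also proved in Appendix~\ref{app:tuning}.

\section{Bounds with High Probability}\label{sec:hp}

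The variables $D_i$ in Lemma~\ref{lem:master} have exponential upper tails, so the same calculation controls deviations.

\begin{theorem}\label{thm:hp}
Under the assumptions of Theorem~\ref{thm:exp}, let $\delta\in(0,1)$ and replace $N$ by $N\ln(3/\delta)$, both in the choice of parameters and in the bounds. Then each of (i)--(iii) holds for $\regret_T$ itself, simultaneously for all $U\in\Wset$, with probability at least $1-\delta$. In particular, with that probability,
\[
\regret_T=O\Big(K^2LB^2\ln\tfrac3\delta+B\sqrt{LT\ln\tfrac3\delta}\Big).
\]
\end{theorem}

The leading term in \citet[Theorem~2]{hfc} is $\sqrt{(N+\ell_{\max}\ln(1/\delta))K\rho T}$, where $\ell_{\max}$ is the largest value of the loss. Ours involves none of $K$, $\rho$ and $\ell_{\max}$, but the confidence term multiplies $N$. It is therefore of no larger order whenever $\ln(3/\delta)\le K\rho$ or $N\le K\rho\,\ell_{\max}$, and for fixed $\delta$ it is smaller by a factor of order at least $\sqrt{K\rho}$.

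\section{Lower Bounds}\label{sec:lower}

In this section $\Wset$ is the Frobenius ball of radius $B\ge3$, features satisfy $\|x_t\|_2\le\sqrt2$, and losses are regular with $L=8$. Other values of $L$ correspond to rescaled features. Gradient descent satisfies \eqref{eq:oco} with constant $2\sqrt2B$, so Theorem~\ref{thm:exp} applies with $N=64B^2$. Define
\[
\mathfrak R(\Gset,B,T)=\sup_{d,\ \ell\text{ regular}}\ \ \inf_{\text{learner}}\ \ \sup_{(x_t,y_t)_{t\le T},\ U\in\Wset}\E[\regret_T],
\]
where the learner may be randomized. This is the best guarantee that a theorem about all regular losses can give on $\Gset$. Let
\[
\Psi=\min\Big\{T,\ B\sqrt{\rho^*T},\ K\rho^*B^2+\chi B\sqrt T\Big\}.
\]

\begin{theorem}\label{thm:lower}
For every feedback graph $\Gset$, every $B\ge3$ and every $T\ge1$, we have $\mathfrak R(\Gset,B,T)=\Omega(\Psi)$. If $\Gset$ has a blind label, the lower bound $\Omega(\min\{T,B\sqrt T\})$ holds for the ordinary smooth hinge loss.
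\end{theorem}

The proof is in Appendix~\ref{app:lower}. It splits time into blocks and changes the best label in a few of them, an idea that \citet{hfc} adapted from \citet{dgs}. The new difficulty is to make the learner pay $\rho^*$ for noticing a change, although it can check the current label with one probe. We keep the frequency of the current label the same in all blocks, so that checking it is useless. In unchanged blocks the remaining labels are decoys, spread according to the packing $\mu$ of \eqref{eq:lp}. A smooth hinge loss with class-dependent margins charges the comparator only $1+O(1/K)$ for each decoy.

\begin{corollary}\label{cor:minimax}
For all $\Gset$, $B\ge3$ and $T$, we have $\Omega(\Psi)\le\mathfrak R(\Gset,B,T)\le O(\Psi\sqrt{\ln K})$. Moreover:
\begin{enumerate}
\item[(a)] $\mathfrak R(\Gset,B,T)=\Theta(\Psi)$ if $\chi=0$, or $T\le K^2\rho^*B^2$, or $T\ge K^4B^2$.
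\item[(b)] For $\varepsilon\in(0,1]$, $\mathfrak R(\Gset,B,T)=O(\Psi/\varepsilon)$ if $\rho^*\le1/\varepsilon$, or $\rho^*\ge K^\varepsilon$, or $T\ge K^{2+2\varepsilon}B^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. The inequality $\regret_T\le T$ and Theorem~\ref{thm:exp}(i) match the first two terms of $\Psi$, and the minimum is attained at one of them when $T\le K^2\rho^*B^2$. Part (ii) matches the third term within $O(\sqrt{\ln K})$, and within a constant if $\chi=0$. Now let $\chi=1$. If $\rho^*\le1/\varepsilon$, use part (i) and $\Psi\ge\min\{T,B\sqrt T\}$. In the other two cases of (b) we have $K^{1+\varepsilon}B^2\le K\rho^*B^2+B\sqrt T$, so part (iii) matches the third term within $O(1/\varepsilon)$. The choice $\varepsilon=1$ covers $T\ge K^4B^2$.
\end{proof}

\section{Future work}

Three questions remain. The first is computational: our bounds below $B\sqrt{\rho^*T}$ rely on a committee that may grow exponentially, and we do not provide an efficient substitute. The second is the factor $\sqrt{\ln K}$ in Corollary~\ref{cor:minimax}, which survives only for graphs with a blind label, with $\rho^*$ unbounded but $K^{o(1)}$, and for $T=K^{2+o(1)}B^2$. The third concerns particular losses. Our lower bound $B\sqrt T$ holds for the ordinary smooth hinge loss, but the terms involving $\rho^*$ use class-dependent margins, and they may be smaller for some losses of interest.

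\appendix

\section{Details of Section~\ref{sec:alg} (Auditron)}\label{app:alg}

We use one concentration inequality three times. It is the usual exponential supermartingale argument, as in \citet{bey11}.

\begin{lemma}\label{lem:conc}
Let $I_t\in\{0,1\}$ be determined by the first $t$ rounds, let $q_t=\E_t[I_t]$, and let $z_t\in[-H,H]$ be determined by the first $t-1$ rounds and the fixed sequence of examples. Then
\[
\sumT I_tz_t=\sumT q_t\Big(z_t+\frac{z_t^2}H\Big)+HD
\]
for a random variable $D$ with $\E[e^D]\le1$.
\end{lemma}

\begin{proof}
Define $D$ by the displayed equation. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E_t\big[e^{I_tz_t/H}\big]=1+q_t\big(e^{z_t/H}-1\big)\le\exp\big(q_t(z_t/H+z_t^2/H^2)\big).
\]
The claim follows by taking conditional expectations for $t=T,\dots,1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
Steps 1 and 2 apply to both versions of the algorithm.

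\medskip\noindent\emph{Step 1: mistakes.}
Define the charge of round $t$ by
\[
c_t=\begin{cases}2\big(1-p_t(b_t)\big)&\text{if }y_t=b_t,\\ 1-\frac12p_t(y_t)&\text{if }y_t\ne b_t.\end{cases}
\]
Take $(I_t,z_t)=(\id[y_t'\ne y_t],1)$ in the first case and $(I_t,z_t)=(\id[y_t'=y_t],-1)$ in the second. The number of mistakes equals $|\{t:y_t\ne b_t\}|+\sum_tI_tz_t$. Lemma~\ref{lem:conc} with $H=2$ therefore gives
\begin{equation}\label{eq:step1}
\regret_T\le\sumT\big(c_t-\ell_t(U)\big)+2D_1.
\end{equation}

\medskip\noindent\emph{Step 2: learning rounds.}
Let $\eta=\gamma/(32\rho^*)$, so that $\eta/P_t=1/(8s_t)$. Now take $I_t=\id[y_t\in\out(y_t')]$ and
\[
z_t=\frac{\inner{g_t}{U-W_t}}{P_t}+\frac{\eta\|g_t\|_*^2}{P_t^2}\quad\text{for }t\in\Lset,\qquad z_t=0\quad\text{for }t\notin\Lset.
\]
Apply \eqref{eq:oco} to the vectors fed to the main copy and use $\sqrt{Nu}\le N/(4\eta)+\eta u$. This yields
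\[
0\le\frac N{4\eta}+\sumT I_tz_t.
\]
Let $t\in\Lset$. By Lemma~\ref{lem:prox}(a), $\eta\|g_t\|_*/P_t\le1/(4\sqrt{s_t})\le1$. Since $\|U-W_t\|\le2\sqrt N$ and $N\ge1$,
\[
|z_t|\le\frac{3\sqrt N\|g_t\|_*}{P_t}\le\frac{3\sqrt N}\eta.
\]
With $H=9N/\eta$ we thus have $|z_t|\le H$ and $P_tz_t^2/H\le\eta\|g_t\|_*^2/P_t$. Using Lemma~\ref{lem:prox}(a) again,
\[
P_t\Big(z_t+\frac{z_t^2}H\Big)\le\inner{g_t}{U-W_t}+\frac{\|g_t\|_*^2}{4s_t}\le\ell_t(U)-\lambda_t.
\]
Lemma~\ref{lem:conc} now gives
\[
\sum_{t\in\Lset}\big(\lambda_t-\ell_t(U)\big)\le\frac N{4\eta}+\frac{9N}\eta D_2=\frac{\rho^*N}\gamma(8+288D_2).
\]
We compare $c_t$ with $\lambda_t$ on the three kinds of learning rounds.
\begin{itemize}
\item If the round is uncertain and $y_t=b_t$, then $c_t\le\frac15=\frac45\cdot\frac14\le\lambda_t$ by Lemma~\ref{lem:prox}(b).
\item If it is uncertain and $y_t\ne b_t$, then $\ell_t(W_t)\ge1$, by \eqref{eq:gap} and the minimality of $b_t$. Hence $\lambda_t\ge1-1/s_t\ge1-5\gamma$, while $c_t\le1-\frac1{40K}$.
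\item If it is disputed and $y_t\ne b_t$, then $c_t\le1=\lambda_t$ by Lemma~\ref{lem:prox}(c).
\end{itemize}
Consequently,
\begin{equation}\label{eq:step2}
\sum_{t\in\Lset}\big(c_t-\ell_t(U)\big)\le|\Lset|\max\Big\{0,\,5\gamma-\frac1{40K}\Big\}+\frac{\rho^*N}\gamma(8+288D_2).
\end{equation}
In the light version, every round outside $\Lset$ is disputed and has $y_t=b_t$, so $c_t\le2\gamma$. Together with \eqref{eq:step1} and \eqref{eq:step2}, this proves (a). From now on we are in case (b), where the maximum in \eqref{eq:step2} is zero.

\medskip\noindent\emph{Step 3: the committee.}
The committee changes only on probes in rounds outside $\Lset$. We follow one \emph{tracked} member, initially the only one. If, in round $t$, the tracked member creates a $y_t$-child and $U\in C_{t,y_t}$, then this child becomes the tracked member, and we call this a \emph{correction}. The tracked member has been fed exactly the vectors of the corrections made so far. After $n$ corrections, \eqref{eq:child} and \eqref{eq:oco} give $n/4\le\sqrt{Nn}$. So there are at most $16N$ corrections.

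Let $\Phi=\ln(Z/w)$, where $Z$ is the total weight and $w$ is the weight of the tracked member. Then $\Phi$ starts at zero and is never negative. Put $J=\ln(K\Gamma/\tau)=\ln(100K^2\Gamma)$, and note that $J\ge\ln(1/\theta)$. Redefine $z_t=0$ for $t\in\Lset$ and $z_t=z_t^+-z_t^-$ for $t\notin\Lset$, where
\[
(z_t^+,z_t^-)=\begin{cases}
\big(3\theta\,\id[U\notin C_{t,y_t}],\ \theta f_t\big)&\text{if }y_t=b_t,\\[2pt]
\big(4\tau,\ \id[U\in C_{t,y_t}]\ln\Gamma_t\big)&\text{if }y_t\ne b_t.
\end{cases}
\]
We claim that a probe in a round $t\notin\Lset$ increases $\Phi$ by at most $z_t$ if there is no correction, and by at most $z_t+J$ if there is one.

Suppose that $y_t=b_t$. Then $Z$ is multiplied by at most $1-\theta f_t\le e^{-\theta f_t}$. If the tracked member does not dissent, $w$ is unchanged. If it dissents and $U\notin C_{t,y_t}$, then $w$ is multiplied by $1-2\theta\ge e^{-3\theta}$. If it dissents and $U\in C_{t,y_t}$, there is a correction and $w$ is multiplied by $\theta\ge e^{-J}$.

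Suppose that $y_t\ne b_t$. The round is then quiet, so $f_t\Gamma_t\le e\tau$, and $Z$ is multiplied by at most $1+e\tau+\tau\le e^{4\tau}$. If $U\notin C_{t,y_t}$, then $w$ does not decrease. If $U\in C_{t,y_t}$ and the tracked member dissents, then $w$ is multiplied by $\Gamma_t$. If $U\in C_{t,y_t}$ and it does not dissent, there is a correction and $w$ is multiplied by $\tau/K\ge\Gamma_te^{-J}$. This proves the claim.

Let $I_t$ now indicate a probe. Summing the increments of $\Phi$ gives $0\le16NJ+\sum_tI_tz_t$. We have $|z_t|\le\ln\Gamma$, so with $H=2\ln\Gamma$ and $t\notin\Lset$,
\[
z_t+\frac{z_t^2}H\le z_t+\frac{|z_t|}2\le\frac32z_t^+-\frac12z_t^-.
\]
Apply Lemma~\ref{lem:conc}, in which $q_t=\beta/\ln\Gamma_t$ for $t\notin\Lset$, and multiply by $4/\beta$. We obtain
\begin{equation}\label{eq:step3}
0\le\frac{64NJ+8D_3\ln\Gamma}\beta+\sum_{t\notin\Lset}u_t,\qquad\text{where }u_t=\frac{6z_t^+-2z_t^-}{\ln\Gamma_t}.
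\end{equation}

\medskip\noindent\emph{Step 4: rounds outside $\Lset$.}
We show that every such round satisfies
\begin{equation}\label{eq:step4}
c_t-\ell_t(U)+u_t\le\frac{2\beta}{\ln\Gamma}\,\id[b_t\text{ is blind}].
\end{equation}
Recall that $\ln\Gamma_t\ge1$. First let $y_t\ne b_t$, so that $c_t\le1$. If $U\in C_{t,y_t}$, the left side is at most $1+24\tau-2<0$. Otherwise $\ell_t(U)>1+\frac1{4K}$, and the left side is at most $24\tau-\frac1{4K}<0$.

Now let $y_t=b_t$. Since $18\theta<\frac1{16}$, we have $6z_t^+\le\ell_t(U)$. A probe predicts $b_t$ unless $b_t$ is blind, so the left side of \eqref{eq:step4} is at most
\[
\Big(2\gamma_t-\frac{\theta f_t}{\ln\Gamma_t}\Big)+\Big(2\beta_t\,\id[b_t\text{ is blind}]-\frac{\theta f_t}{\ln\Gamma_t}\Big).
\]
The first bracket is nonpositive. Indeed, $\gamma_t=0$ on quiet rounds, while on disputed rounds $\Gamma_t=e$ and $2\gamma_t=\theta\tau\le\theta f_t$. If $\Gamma_t=\Gamma$, the second bracket is at most the right side of \eqref{eq:step4}. Otherwise $\Gamma>e=\Gamma_t$ and $f_t>\tau/\Gamma$. The assumption on $\beta$ then gives $2\beta_t=2\beta\le\theta\tau/\Gamma\le\theta f_t$, so the second bracket is nonpositive. This proves \eqref{eq:step4}.

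Adding \eqref{eq:step3} to \eqref{eq:step1}, and then using \eqref{eq:step2} and \eqref{eq:step4}, proves (b).
\end{proof}

\section{Details of Sections~\ref{sec:exp} and~\ref{sec:hp} (Upper Bounds)}\label{app:tuning}

\begin{proof}[Proof of Theorems~\ref{thm:exp} and~\ref{thm:hp}]
The examples are fixed in advance, so it suffices to treat one $U$ that minimizes $\sum_t\ell_t(U)$. Jensen's inequality gives $\E[D_i]\le0$. Markov's inequality and a union bound give $\max_iD_i\le\ln(3/\delta)$ with probability at least $1-\delta$. For Theorem~\ref{thm:exp}, write $R=\E[\regret_T]$ and $\bar N=N$. For Theorem~\ref{thm:hp}, work on the event just described and write $R=\regret_T$ and $\bar N=N\ln(3/\delta)$.

Lemma~\ref{lem:master}(a) gives $R=O(\gamma T+\rho^*\bar N/\gamma)$. Take $\gamma=\min\big\{\frac1{20},\sqrt{\rho^*\bar N/T}\big\}$. If the second term attains the minimum, (i) follows. Otherwise $R\le T\le20\sqrt{\rho^*\bar NT}$.

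Lemma~\ref{lem:master}(b) gives
\[
R=O\Big(K\rho^*\bar N+\frac{\bar N\ln(K\Gamma)}\beta+\frac{\chi\beta T}{\ln\Gamma}\Big).
\]
For (ii), take $\Gamma=e$. Take $\beta=\frac12$ if $\chi=0$, and $\beta=\min\big\{\frac12,\sqrt{\bar N\ln(eK)/T}\big\}$ if $\chi=1$. The resulting term $\bar N\ln(eK)$ is absorbed by $K\rho^*\bar N$.

For (iii), take $\Gamma=eK^{\varepsilon/2}$ and $\beta=\min\big\{\gamma/\Gamma,\sqrt{\bar N\ln(\Gamma)\ln(K\Gamma)/T}\big\}$. Then
\[
R=O\bigg(K\rho^*\bar N+K\Gamma\ln(K\Gamma)\bar N+\sqrt{\bar NT\,\frac{\ln(K\Gamma)}{\ln\Gamma}}\bigg).
\]
To finish, note that $\ln(K\Gamma)/\ln\Gamma\le1+2/\varepsilon$ and $\ln(K\Gamma)=O(\ln K)=O(K^{\varepsilon/2}/\varepsilon)$.
\end{proof}

\paragraph{Unknown horizon.}
Let $T_i=2^i\lceil K^4N\rceil$ for $i\ge0$. In epoch $i$, run a fresh instance tuned as in (iii), with $\varepsilon=1$ and with $T_i$ in place of $T$. End the epoch after $T_i$ rounds in which $b_t$ is blind. The proof of Lemma~\ref{lem:master} applies up to a bounded stopping time, since all $z_t$ can be set to zero afterwards. Conditionally on its past, an epoch that starts therefore has expected regret $O(K^2N+\sqrt{NT_i})=O(\sqrt{NT_i})$. An epoch $i\ge1$ starts only if $T_i\le2T_\circ$. Summing the geometric series gives $\E[\regret_T]=O\big(K^2N+\E\sqrt{NT_\circ}\big)$.

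\section{Details of Section~\ref{sec:lower} (Lower Bounds)}\label{app:lower}

\paragraph{The losses.}
Let $\phi(v)=1-2v$ for $v\le0$ and $\phi(v)=\max\{0,1-v\}^2$ for $v\ge0$. Let
\[
\mar_y(W,x)=\inner{W^y}x-\max_{k\ne y}\inner{W^k}x.
\]
For $S\subseteq[K]$ define
\[
\ell^S(W,x,y)=\begin{cases}\phi\big(\mar_y(W,x)/(K-1)\big)&\text{if }y\in S,\\ \phi\big(\mar_y(W,x)\big)&\text{if }y\notin S.\end{cases}
\]
The ordinary smooth hinge loss is $\ell^\emptyset$. Each $\ell^S$ is regular with $L=8$. It is convex because $\phi$ is convex and nonincreasing and $\mar_y$ is concave. From $(\phi')^2\le4\phi$ and $\|\nabla\mar_y\|_2^2\le2\|x\|_2^2\le4$ we get $\|\nabla\ell^S\|_2^2\le16\ell^S$. Finally, let $v=\mar_{y^\star}\ge0$. For $y\ne y^\star$ we have $\mar_y\le-v$, so the loss of $y$ is at least $1+2v/(K-1)$, while the loss of $y^\star$ lies in $[1-2v,1]$.

\medskip
We work in dimension $T+1$, with coordinates $0,\dots,T$, and put $m=\lfloor(B^2-1)/4\rfloor=\Theta(B^2)$. Each construction draws the examples and the comparator $U$ at random, independently of the learner. It therefore suffices to bound the average regret of deterministic learners. Column $0$ of $U$ is always $\be_b$ for a fixed label $b\notin S$. Unused rounds at the end are filled with the example $(\be_0,b)$. The comparator has zero loss on it, so these rounds cannot decrease the regret.

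The first lemma is the full information construction of \citet{hfc}, with the margin adapted to the horizon.

\begin{lemma}\label{lem:full}
On every graph, the minimax surrogate regret for $\ell^\emptyset$ is at least $\min\{T/2,\sqrt{mT},mK\}$.
\end{lemma}

\begin{proof}
Let $n=\min\{T,mK^2\}$ and $\Delta=\min\{1,2\sqrt{m/n}\}\ge2/K$. For $t\le n$, let $x_t=\be_t$, draw $y_t$ uniformly and independently, and let column $t$ of $U$ be $\Delta\be_{y_t}$. Later columns are zero, so $\|U\|_2^2\le1+4m\le B^2$. In each of these rounds the learner errs with probability $1-1/K$, and $U$ has loss $(1-\Delta)^2\le1-\Delta$. The expected regret is at least $n\Delta/2=\min\{n/2,\sqrt{mn}\}$, which implies the claim.
\end{proof}

\paragraph{Blocks.}
Fix positive integers $m'\le m$, $j$ and $k\ge2$ with $m'jk^2\le T$. The adversary plays blocks of $n=jk$ rounds, and uses the feature vector $\be_0+\be_i$ throughout block $i$. Each block is independently \emph{planted} with probability $1/k$, and \emph{ordinary} otherwise. A planted block has a hidden label $Y\notin S\cup\{b\}$. The adversary stops after $m'k$ blocks or after the $m'$-th planted block, whichever comes first. By Markov's inequality, with probability at least $\frac12$ fewer than $m'$ of the first $\lfloor m'k/2\rfloor$ blocks are planted. Hence
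\begin{equation}\label{eq:blocks}
\E[\text{number of blocks played}]\ge m'k/4.
\end{equation}
For $i\ge1$, column $i$ of $U$ is $2\be_Y$ if block $i$ is played and planted with hidden label $Y$, and is zero otherwise. Thus $\|U\|_2^2\le1+4m'\le B^2$. In an ordinary block the score vector of $U$ is $\be_b$, so its loss is $0$ on $b$ and $1+2/(K-1)$ on each label in $S$. In a planted block the score vector is $\be_b+2\be_Y$, so its loss is $0$ on $Y$ and $3$ on $b$.

\begin{lemma}\label{lem:block}
In each of the following cases one can choose $b$ and $S$, depending only on $\Gset$, and the law of the labels, so that every block played contributes at least $j/8$ to the expected regret, conditionally on the earlier blocks.
\begin{enumerate}
\item[(a)] $\Gset$ has a blind label and $j=1$. Here one can take $S=\emptyset$.
\item[(b)] $j\le\rho^*/1536$ and $k\le K/16$.
\end{enumerate}
\end{lemma}

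\begin{proof}
Fix a deterministic learner and the outcome of the earlier blocks. Each block uses fresh randomness.

(a) Let $b$ be blind. By our convention $|\out(b)|\le K-2$, so there is a label $Y\ne b$ outside $\out(b)$. All labels of an ordinary block are $b$, and all labels of a planted block are $Y$. The comparator has zero loss in both cases. If the learner predicts a label other than $b$ at some point of an ordinary block, it makes at least $1-1/k\ge\frac12$ mistakes in expectation. Otherwise it also predicts $b$ throughout a planted block, because the feedback is the same. It then makes $n/k=1$ mistake in expectation.

(b) Here $K\ge\rho^*\ge1536$. Let $b$ be any label, and take $\mu$ from \eqref{eq:lp}. Every label has an in-neighbour, so every atom of $\mu$ has mass at most $1/\rho^*$. Writing $\out[a]=\out(a)\cup\{a\}$, we get $\mu(\out[a])\le2/\rho^*$ for all $a$. Build $S$ by adding labels from outside $\out[b]$ until its mass first reaches $\frac13$, and let $S'=[K]\setminus(S\cup\out[b])$. Then $\mu(S')\ge\frac23-3/\rho^*\ge\frac13$. Let $\nu$ and $\nu'$ be $\mu$ conditioned on $S$ and on $S'$. Both vanish on $\out[b]$, and both give mass at most $q=6/\rho^*$ to every set $\out[a]$. Put $h=64j$, so that $hq\le\frac14$.

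Toss independent coins $\xi_1,\dots,\xi_n$, each equal to $1$ with probability $\frac18$ and to $0$ otherwise. In the $r$-th round of the block, the label is $b$ if $\xi_r=1$. If $\xi_r=0$, the label is a fresh draw from $\nu$ in an ordinary block, and is $Y$ in a planted block, where $Y\sim\nu'$ is drawn once for the block.

Define a \emph{reference run} by giving the learner the feedback of label $b$ when $\xi_r=1$, and reporting all observed labels as wrong when $\xi_r=0$. (Extend the learner arbitrarily to feedback sequences that cannot occur.) Its predictions $a_1,\dots,a_n$ depend only on the coins. The actual run agrees with the reference run as long as no round has a label in $\out[a_r]\setminus\{b\}$. Such a label cannot occur when $a_r=b$. Let $\omega$ be the probability that $a_r\ne b$ for at least $h$ values of $r$.

Consider an ordinary block. Predicting $b$ is a mistake with probability $\frac78$. Any other prediction is a mistake with probability at least $1-q\ge\frac{15}{16}$. The expected loss of $U$ per round is $\frac78\big(1+\frac2{K-1}\big)\le\frac78+\frac2K$. Condition on coins for which the reference run makes at least $h$ predictions other than $b$. By a union bound, the actual run makes the first $h$ of them too, with probability at least $1-hq\ge\frac12$. The expected regret in an ordinary block is therefore at least
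\[
\frac1{16}\cdot\frac{\omega h}2-\frac{2n}K=2\omega j-\frac{2n}K.
\]

Consider a planted block. The label $Y$ is independent of the coins. So, with probability at least $1-\omega-hq$, the reference run makes fewer than $h$ predictions other than $b$ and $Y\notin\bigcup_r\out[a_r]$. On this event the actual run is the reference run and never predicts $Y$, so it can be correct only when $\xi_r=1$. The expected number of correct predictions is thus at most $n/8+n(\omega+\frac14)$. The expected loss of $U$ is $3n/8$. Hence the expected regret in a planted block is at least $n(\frac14-\omega)$.

Averaging the two cases, and using $n=jk$ and $2\le k\le K/16$, gives
\[
\Big(1-\frac1k\Big)\Big(2\omega j-\frac{2n}K\Big)+\frac nk\Big(\frac14-\omega\Big)\ge\omega j-\frac j8+\frac j4-\omega j=\frac j8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have
\[
\Psi\le\min\big\{T,B\sqrt{\rho^*T},K\rho^*B^2\big\}+\chi\min\big\{T,B\sqrt T\big\},
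\]
so it suffices to prove a lower bound of the order of each summand. Lemma~\ref{lem:full} does so for both if $T<4$, and for the first if $\rho^*<1536$.

In the remaining cases we use blocks. For the first summand, use Lemma~\ref{lem:block}(b) and set $(j_0,k_0)=(\lfloor\rho^*/1536\rfloor,\lfloor K/16\rfloor)$. For the second, when $\chi=1$, use Lemma~\ref{lem:block}(a) and set $(j_0,k_0)=(1,\infty)$. Whether a block is played is determined by the earlier blocks. By \eqref{eq:blocks}, the expected regret is therefore at least $m'jk/32$ whenever $m'\le m$, $j\le j_0$, $2\le k\le k_0$ and $m'jk^2\le T$.

If $T\ge4mj_0$, take $m'=m$, $j=j_0$ and $k=\min\big\{k_0,\lfloor\sqrt{T/(mj_0)}\rfloor\big\}$. The expected regret is then $\Omega\big(\min\{mj_0k_0,\sqrt{mj_0T}\}\big)$. This is $\Omega\big(\min\{K\rho^*B^2,B\sqrt{\rho^*T}\}\big)$ for the first summand and $\Omega(B\sqrt T)$ for the second.

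If $4\le T<4mj_0$, take $k=2$, $j=\min\{j_0,\lfloor T/4\rfloor\}$ and $m'=\lfloor T/(4j)\rfloor$. Then $1\le m'\le m$ and $T/8\le m'j\le T/4$, so the expected regret is at least $T/128$.

The argument for the second summand uses only the loss $\ell^\emptyset$, which proves the last statement of the theorem.
\end{proof}

\end{document}
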